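# The cost of the ball sensitivity index on positive definite matrices and symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball sensitivity index of Fraiman, Gamboa and Moreno measures the influence of an input on a computer code with output on a Riemannian manifold. Its numerator can be estimated at a rate that does not depend on the manifold. We show that the index itself admits no such bound. We consider atomless output laws and impose no smoothness on the code. For $n\times n$ positive definite matrices with the affine-invariant metric, $n\ge3$ fixed, spectrum in $[1,\kappa]$ and a rotation invariant law, the minimax number of runs for accuracy $\varepsilon$ has exact order $\kappa^{\lfloor n^2/8\rfloor/4}\varepsilon^{-2}$ when $\kappa$ is large and $\varepsilon$ is small. The lower bound covers all sequential designs. On a symmetric Hadamard manifold, uniformly consistent estimation is possible if and only if the manifold is flat or has rank one.

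## 1 Introduction

Global sensitivity analysis ranks the random inputs of a computer code by their influence on the output. For a real output, the usual tools are the Sobol indices [1] and the Cramér–von Mises indices [2]. Fraiman, Gamboa and Moreno [3] extended the latter to Riemannian manifolds. Their test sets are the geodesic balls having two independent outputs as the ends of a diameter, and their main application concerns positive definite matrices.

Their index is a ratio $S^\nu/D$. For large $N$, they bound the probability of an error $s$ in the numerator by $16\exp(-Ns^2/648)$, whatever the manifold, and they obtain consistency. Gamboa, Klein, Lagnoux and Moreno [4] halved the number of runs and proved a central limit theorem for the ratio. Rank estimators are discussed in [5]. These results on the ratio concern one fixed model. It is natural to ask for a budget of runs that guarantees a given accuracy for all models on a given manifold.

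This is a geometric question. In $\mathbb R^d$, a point $z$ lies in the ball with diameter $pq$ when the angle $pzq$ is not acute. Danzer and Grünbaum [6] proved that a set with only acute angles has at most $2^d$ points; see [7, 8] for later progress. Drivas and Retakh [9] deduced lower bounds on the probability of an obtuse triangle that hold for all nondegenerate laws. Angles close to $\pi$ are studied in [10], and local versions for metric spaces in [11]. Results of this kind keep $D$ away from zero. We know of no earlier work deciding on which noncompact symmetric spaces the Danzer–Grünbaum phenomenon persists.

We prove that, among symmetric Hadamard manifolds, it persists exactly on the flat and rank one spaces. On all the others, no procedure with a fixed budget has a smaller worst-case error than the constant guess $1/2$. For positive definite matrices of order $n\ge3$ with an atomless rotation invariant law, we find how the budget grows with the spectral range, up to constants depending on $n$.

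Section 2 collects the geometric tools. Section 3 states the main results, and Section 4 gives the two examples behind the lower bounds. Section 5 concludes. The Appendix contains the proofs.

## 2 Basic concepts

Let $(\mathcal M,d)$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive curvature. Write $p\#q$ for the midpoint of $p$ and $q$, and set
$$\phi(z;p,q)=d(z,p\#q)-\tfrac12d(p,q),\qquad B_{pq}=\{z:\phi(z;p,q)\le0\}.$$
We use two standard consequences of comparison geometry [12]. First, $\phi$ is $1$-Lipschitz in each of its arguments. Second,
$$d(z,p)^2+d(z,q)^2\le d(p,q)^2\quad\Longrightarrow\quad z\in B_{pq},\tag{2.1}$$
and the hypothesis holds whenever the angle at $z$ is at least $\pi/2$.

The main example is the space $\mathbb P_n$ of real positive definite $n\times n$ matrices, with $d(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_{HS}$; see [13]. Every invertible $g$ acts isometrically by $g\cdot A=gAg^T$.

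In $\mathbb P_2$, the matrices with a given determinant form a copy of the hyperbolic plane $\mathbb H^2$, with distances multiplied by $\sqrt2$. A matrix with eigenvalue ratio $e^{2r}$ is at hyperbolic distance $r$ from the scalar matrix. Turning its axes by $\theta$ turns it by $2\theta$ about that point. Up to scale, $\mathbb P_2$ is $\mathbb H^2\times\mathbb R$.

### 2.1 The index and acute sets

Let $Z=f(X)$, where $X$ is a vector of independent real inputs and $f$ is a Borel map into $\mathcal M$. **The law $P$ of $Z$ is always assumed atomless.** Let $Z_1,Z_2$ be independent copies of $Z$, independent of $X$, and put $H(p,q)=P(B_{pq})$. For a set $\nu$ of inputs, the index of [3] is $B^\nu=S^\nu/D\in[0,1]$, where
$$S^\nu=\mathbb E_{Z_1,Z_2}\operatorname{Var}_{X_\nu}\big[\Pr(Z\in B_{Z_1Z_2}\mid X_\nu,Z_1,Z_2)\big],\qquad D=D(P)=\mathbb E\big[H(Z_1,Z_2)(1-H(Z_1,Z_2))\big].$$

Call a set *acute* if $z\notin B_{pq}$ for any three distinct points $z,p,q$ in it.

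**Property 1.**

(i) *For disjoint sets $A_j$ of positive mass, $D(P)\ge\sum_jP(A_j)^4D(P(\cdot\mid A_j))$.*

(ii) *If $H(Z_1,Z_2)\ge h$ with probability at least $\beta$, then $D\ge h\beta^2/4$.*

(iii) *If $P$ is carried by a set with no acute subset of size $m$, then $D\ge m^{-9}/4$.*

(iv) *The acute subsets of a given compact set, or of a given Euclidean space, have bounded size.*

In particular $D>0$, so the index is well defined.

## 3 The number of runs

### 3.1 Estimation

A *procedure with $N$ runs* knows $\nu$ and the input law. It evaluates $f$ at $N$ points, which it may choose sequentially and at random, and returns a number $\hat B$.

Let $\mathcal C$ be a class of output laws. Define $N(\mathcal C,\varepsilon)$ as the least $N$ such that, for every input law and every $\nu$, some procedure with $N$ runs satisfies
$$\Pr(|\hat B-B^\nu|>\varepsilon)\le1/4\quad\text{for every $f$ with output law in }\mathcal C.$$

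The first tool is an elementary upper bound.

**Property 2.** *There is a Pick-Freeze estimator with $5R$ runs and values in $[0,1]$ such that, for $0<\varepsilon\le1$,*
$$\Pr(|\hat B-B^\nu|>\varepsilon)\le\frac{16}{RD\varepsilon^2}.$$

The second tool gives lower bounds. If the balls generated by a law are almost empty, a rare output lying in many of them can control the index.

**Property 3.** *Let $P_0,P_1$ be atomless laws and $0<\eta\le1/8$. Suppose that, for independent $p,q\sim P_0$,*
$$\mathbb E\,P_0(B_{pq})\le\eta,\qquad \mathbb E\,P_1(B_{pq})\ge\tfrac12 .$$
*Then some mixture $P$ of $P_0$ and $P_1$ satisfies $N(\{P\},\varepsilon)\ge c/(\eta\varepsilon^2)$ for all $0<\varepsilon\le10^{-3}$, where $c>0$ is absolute.*

### 3.2 A particular case: positive definite matrices

Let $\mathcal A_{n,\kappa}$ be the class of atomless laws on the matrices of $\mathbb P_n$ with spectrum in $[1,\kappa]$. Let $\mathcal R_{n,\kappa}$ be the subclass of *rotation invariant* laws, those preserved by $A\mapsto OAO^T$ for every orthogonal $O$. Set
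$$\gamma_n=\frac14\Big\lfloor\frac{n^2}8\Big\rfloor .$$

**Theorem 1.** *Let $n\ge3$. There are positive constants $c,C,\kappa_0$, depending only on $n$, such that for $\kappa\ge\kappa_0$ and $0<\varepsilon\le10^{-3}$,*
$$c\,\kappa^{-\gamma_n}\le\inf_{P\in\mathcal R_{n,\kappa}}D(P)\le C\kappa^{-\gamma_n},\qquad c\,\frac{\kappa^{\gamma_n}}{\varepsilon^2}\le N(\mathcal R_{n,\kappa},\varepsilon)\le C\,\frac{\kappa^{\gamma_n}}{\varepsilon^2}.$$
*The lower bound on the number of runs already holds for a single, known output law with a density. Without rotation invariance,*
$$c\,\kappa^{\gamma_n}\le\varepsilon^2N(\mathcal A_{n,\kappa},\varepsilon)\le C\kappa^{3n(n+1)/2}.$$

For rotation invariant laws, the cost thus grows like $\kappa^{1/4}$ for $3\times3$ matrices and like $\kappa$ for $6\times6$ matrices.

### 3.3 Extension to symmetric spaces

The *rank* of a symmetric Hadamard manifold is the largest dimension of a flat totally geodesic submanifold. The space $\mathbb P_n$ has rank $n$. The nonflat spaces of rank one are the real, complex and quaternionic hyperbolic spaces and the octonionic hyperbolic plane.

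**Theorem 2.** *Let $\mathcal M$ be a symmetric Hadamard manifold.*

(a) *If $\mathcal M$ is flat or has rank one, its acute sets have bounded size. There is a procedure with $N$ runs such that $\mathbb E|\hat B-B^\nu|\le C(\mathcal M)/\sqrt N$ for every model with atomless output.*

(b) *Otherwise $\mathcal M$ contains arbitrarily large acute sets. For three uniform inputs, $\nu=\{1\}$ and every $N$,*
$$\inf_{\hat B}\ \sup_f\ \mathbb E|\hat B-B^\nu|=\tfrac12 .$$
*The infimum is over procedures with $N$ runs, and the supremum is over codes whose output has a compactly supported density.*

**Remark.** The two-parameter stiffness matrices studied in [3] commute. They therefore lie in a flat, and part (a) applies to that example.

## 4 Examples

### 4.1 Example 1: Spiked matrices

For a subspace $U\subset\mathbb R^n$ with orthogonal projection $\Pi_U$, let $A_U=I+(\kappa-1)\Pi_U$. The ball with diameter $A_VA_W$ can contain $A_U$ only if $U$ lies within an angle $O(\kappa^{-1/4})$ of $V+W$, when the three subspaces have the same dimension and $V\cap W=\{0\}$. This gives the following bound.

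**Property 4.** *Let $1\le k<n/2$ and $\kappa\ge e$. Let $V,W$ be $k$-dimensional with $V\cap W=\{0\}$, and let $U$ be a uniform random $k$-dimensional subspace. Then*
$$\Pr\big(\phi(A_U;A_V,A_W)\le3\sqrt n\big)\le C_n\kappa^{-k(n-2k)/4}.$$

This also affects the value of the index. Let $X^\nu$ be obtained from $X$ by redrawing the inputs outside $\nu$.

**Corollary.** *With $k,n,\kappa$ as above, let $Z=A_{U(X)}$ with $U(X)$ uniform. If $(U(X),U(X^\nu))$ has density at most $K$ with respect to the product of the uniform laws, then $B^\nu\le C_nK\kappa^{-k(n-2k)/4}$.*

For instance, take $n=3$ and $k=1$. Let $X_1$ choose one of $K$ small regions of equal mass in the projective plane, and let $X_2$ choose a uniform line in that region. The first input nearly determines the principal axis, yet its index tends to $0$ as $\kappa\to\infty$.

### 4.2 Example 2: Output in $\mathbb H^2\times\mathbb R$

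Acute sets have bounded size in $\mathbb H^2$ and in $\mathbb R$, but not in their product.

**Property 5.** *For every large $m$ there are distinct points $z_0,\dots,z_m\in\mathbb H^2\times\mathbb R$, at mutual distances $O(m^2)$, such that $\{z_1,\dots,z_m\}$ is acute and, for all distinct $i,j\ge1$,*
$$\phi(z_0;z_i,z_j)<0,\qquad\phi(z_i;z_0,z_j)>0 .$$
*Consequently $N(\mathcal A_{2,\kappa},\varepsilon)\ge c\sqrt{\log\kappa}\;\varepsilon^{-2}$ for large $\kappa$ and $0<\varepsilon\le10^{-3}$.*

## 5 Conclusions and future work

1. The manifold-free guarantee of [3] for the numerator cannot be extended to the index by any estimator or design.
2. Among symmetric Hadamard manifolds, a guarantee uniform over atomless laws exists exactly in the flat and rank one cases.
3. For rotation invariant laws on $\mathbb P_n$, $n\ge3$, the exponent of $\kappa$ in the cost is $\gamma_n$.
4. We have not determined the exact exponent without rotation invariance. Nor do we know whether $\sqrt{\log\kappa}$ is the true order for $n=2$.

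## Appendix

Constants $c,C>0$ may change from line to line. They depend only on $n$, or on $\mathcal M$.

### (A) Proof of Property 1

(i) Twice $D$ is the probability that exactly one of $Z_3,Z_4$ lies in $B_{Z_1Z_2}$, for four independent copies of $Z$. Keep only the outcomes in which all four lie in the same $A_j$.

(ii) Every $z\in B_{pq}\setminus\{q\}$ satisfies $d(p,z)<d(p,q)$, by the triangle inequality and its equality case. Since $P$ is atomless, $1-H(p,q)\ge P\{z:d(p,z)\ge d(p,q)\}$. For fixed $p$ and $q\sim P$, the right side is at most $u$ with probability at most $u$. Hence, with probability at least $\beta/2$, both $H\ge h$ and $1-H>\beta/2$.

(iii) We average as in [9]. Among $m$ independent points, almost surely one lies in the ball of two others. A union bound gives $\mathbb EH\ge2m^{-3}$. So (ii) applies with $h=\beta=m^{-3}$.

(iv) Every sufficiently large Euclidean set has an angle above $3\pi/4$ [10]. Cover the compact set by finitely many normal charts, so small that the Riemannian and Euclidean angles of a triangle differ by less than $\pi/4$. Then use (2.1). ∎

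### (B) Proof of Properties 2 and 3

**Upper bound.** We use squared differences, as in Jansen's estimator [14]. Let $h$ be the indicator of $B_{Z_1Z_2}$, let $Z'$ be a further independent output, and put
$$Y=(h(Z)-h(Z'))^2,\qquad Y^\nu=(h(Z)-h(f(X^\nu)))^2 .$$
These are Bernoulli variables with means $2D$ and $2(D-S^\nu)$, obtained from five runs. Average $R$ independent copies, and let $\hat B$ be $1-\bar Y^\nu/\bar Y$ truncated to $[0,1]$, with $\hat B=0$ if $\bar Y=0$.

By Chebyshev's inequality, both averages are within $\varepsilon D/2$ of their means, except with probability $16/(RD\varepsilon^2)$. In that case $|\bar Y^\nu-(1-B^\nu)\bar Y|\le\varepsilon D$ and $\bar Y\ge D$, which proves Property 2.

**Lower bound.** We reduce to a two-point test, as in the classical lower bounds for sampling [15]. Take three uniform inputs on $[0,1]$, $\nu=\{1\}$, and Borel maps $g_0,g_1$ with $g_i(X_3)\sim P_i$. For $0\le a\le w<1$, let $A_1,A_2\subset[0,1]$ have measures $a$ and $b=(w-a)/(1-a)$. Define
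$$f(x)=\begin{cases}g_1(x_3)&\text{if }x_1\in A_1\text{ or }x_2\in A_2,\\ g_0(x_3)&\text{otherwise.}\end{cases}$$
The output law is $P=(1-w)P_0+wP_1$, whatever $a$ is. Given $X_1$, the weight of $P_0$ is $(1-b)\mathbf 1_{X_1\notin A_1}$. Therefore
$$B^\nu=\frac{(1-w)^2J}{D(P)}\cdot\frac a{1-a},\qquad J=\iint\big(P_1(B_{pq})-P_0(B_{pq})\big)^2\,dP(p)\,dP(q).\tag{B.1}$$

Choose a rational $w\in[\eta,2\eta]$. Then $D\le\mathbb EH\le\eta+3w\le4w$. Restricting $J$ to the component $P_0\otimes P_0$ and using Jensen's inequality gives $J\ge(3/4)^2(3/8)^2$. Hence (B.1) has slope at least $1/(100w)$ in $a$. Take
$$a=w/3,\qquad a'=a+\theta w,$$
with $\theta\in(200\varepsilon,300\varepsilon]$ rational. The two indices differ by more than $2\varepsilon$.

Cut $[0,1]$ into $T$ equal intervals, where $T$ is a common denominator of $a,b,a',b'$. Under either hypothesis, let $A_1,A_2$ be independent uniformly chosen unions of intervals with the required measures. A run reveals at most one new membership bit for each set. By exchangeability, any procedure can be simulated from two independent samples of $N$ bits drawn without replacement. As $T\to\infty$, their joint law tends to $\mathrm{Ber}(a)^N\otimes\mathrm{Ber}(b)^N$, or to its primed version.

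The four parameters lie in $[w/3,w]$, and $|b-b'|\le2\theta w$. So the Kullback–Leibler divergence between the two limits is at most $CN\theta^2w$. A successful procedure forces their total variation distance to be at least $1/2$. Pinsker's inequality gives $N\ge c/(\eta\varepsilon^2)$. ∎

**Remark.** If other input laws are allowed, these codes can be made continuous, as assumed in [3]. Take $X_1,X_2$ uniform on $\{1,\dots,T\}$. For compactly supported $P_0,P_1$, take $X_3$ on a Cantor set, so that $g_0,g_1$ can be chosen continuous on $\mathbb R$. Interpolate geodesically from $g_0(x_3)$ to $g_1(x_3)$ with weight $\max(\chi_1(x_1),\chi_2(x_2))$, where $\chi_i$ is a sum of narrow bumps at the selected integers. A run still reveals at most two bits.

### (C) Proof of Property 4 and its Corollary

Write $\kappa=e^{2r}$ and $M=A_V\#A_W$. By the principal angle decomposition, $V+W$ is an orthogonal sum of $k$ planes. The $i$th plane is spanned by a line of $V$ and a line of $W$ at an angle $\theta_i\in(0,\pi/2]$.

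In that plane, the blocks of $A_V$ and $A_W$ lie on a hyperbolic circle of radius $r$. Let $2t_i$ be their hyperbolic distance, and let $h_i$ be the distance from the centre to their midpoint. Hyperbolic trigonometry gives
$$\sinh t_i=\sinh r\sin\theta_i,\qquad\cosh t_i\cosh h_i=\cosh r,\qquad d(A_V,A_W)^2=8\sum_it_i^2.\tag{C.1}$$
In particular $t_i,h_i\le r$ and $t_i\le r-h_i+\log4$. The matrix $M$ has eigenvalues $e^{r\pm h_i}$ on $V+W$ and is the identity on $(V+W)^\perp$. Order the planes so that $h_1\le\dots\le h_k$.

Let $b_1\ge\dots\ge b_n$ be the logarithms of the eigenvalues of $M^{-1}A_U$, and fix $i\le k$.

- The vectors of $U$ orthogonal to the top $k-i$ eigenvectors of $M$ form a space of dimension at least $i$. On it, $x^TA_Ux/x^TMx\ge e^{r-h_i}$.
- The vectors of $U^\perp$ in the span of the top $k+i$ eigenvectors of $M$ form a space of dimension at least $i$. On it, the same ratio is at most $e^{-(r-h_i)}$.

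The Courant–Fischer theorem gives $b_i\ge r-h_i$ and $b_{n+1-i}\le-(r-h_i)$. Hence
$$d(A_U,M)^2=\sum_jb_j^2\ge b_1^2-r^2+2\sum_i(r-h_i)^2 .$$
On the other hand, $\phi(A_U;A_V,A_W)\le3\sqrt n$ implies
$$d(A_U,M)^2\le2\sum_it_i^2+Cr\le2\sum_i(r-h_i)^2+Cr .$$
So $b_1\le r+C$. For every unit vector $x\perp V+W$ we obtain
$$\kappa|\Pi_Ux|^2\le x^TA_Ux\le e^{b_1}\le C\sqrt\kappa .$$
Thus $U$ is within $C\kappa^{-1/4}$ of the set of $k$-dimensional subspaces of $V+W$. This set is a compact submanifold of codimension $k(n-2k)$ in the Grassmannian, and is the same for all $V,W$ up to rotation. Property 4 follows.

For the Corollary, Property 4 gives $H\le\bar h:=C\kappa^{-k(n-2k)/4}$ almost surely. We may assume $\bar h\le1/2$, so that $D\ge\mathbb EH/2$. Also $S^\nu\le\mathbb E[h(Z)h(f(X^\nu))]\le K\,\mathbb EH^2\le K\bar h\,\mathbb EH$. ∎

### (D) Proof of Theorem 1

Put $\ell=\log\kappa$ and $k=\lfloor(n+1)/4\rfloor$. Over integers $j$, the maximum of $j(n-2j)$ is $\lfloor n^2/8\rfloor$. It is attained only at $k$, unless $n\equiv2\pmod4$, when it is also attained at $k+1$.

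**Step 1 [A hard law].** Let $P_0$ be normalized volume on the matrices with $k$ eigenvalues in $[\kappa/e,\kappa]$ and the others in $[1,e]$. Such a matrix is within $\sqrt n$ of $A_U$, where its top eigenspace $U$ is uniform. Since $\phi$ is Lipschitz, Property 4 gives
$$D(P_0)\le\mathbb E\,P_0(B_{pq})\le C\kappa^{-\gamma_n}.$$

Let $P_1$ be normalized volume on the unit ball about $\kappa^{k/n}I$. For $z\sim P_1$ and independent $p,q\sim P_0$, direct computation and (C.1) give
$$\frac{d(z,p)^2+d(z,q)^2}{\ell^2}\to2k\Big(1-\frac kn\Big),\qquad\frac{d(p,q)^2}{\ell^2}\to2k$$
in probability as $\kappa\to\infty$. By (2.1), $\mathbb E\,P_1(B_{pq})\to1$. For large $\kappa$, all mixtures of $P_0$ and $P_1$ belong to $\mathcal R_{n,\kappa}$ and have densities. Property 3 gives the lower bounds on the number of runs.

Steps 2 to 4 prove that $D(P)\ge c\kappa^{-\gamma_n}$ for every $P\in\mathcal R_{n,\kappa}$.

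**Step 2 [Three given spectra].** Let $\Delta=\{a:\ell\ge a_1\ge\dots\ge a_n\ge0\}$, and write $e^a=\operatorname{diag}(e^{a_i})$. If $n\equiv2\pmod4$, call the index $k+1$ *free*. Otherwise no index is free. Write $a\preceq a'$ if $a\le a'$ coordinatewise, with equality at every index that is not free. Define
$$s_i=\tfrac12(a_i+a'_{n+1-i}),\qquad F(a,a')=\tfrac12\sum_{i<j}(s_i-s_j)_+ .$$

*Claim. There are $c_0>0$ and a set $\Omega\subset O(n)^2$ of positive Haar measure, depending only on $n$, with the following property. If $a''\preceq a\preceq a'$ in $\Delta$, $a_1-a_n\ge1$, $(O,O')\in\Omega$ and $O''$ is Haar distributed, then*
$$\Pr\big(\phi(O''\cdot e^{a''};\,O'\cdot e^{a'},\,O\cdot e^a)\le-c_0\big)\ge c_0e^{-F(a,a')}.\tag{D.1}$$

*A reference triple.* Let $\rho$ be the rotation by $\pi/8$ in the plane of $e_1,e_n$. Let $\sigma$ fix $e_1,e_n$ and reverse the order of the other basis vectors. Put $\rho'=\rho^{-1}\sigma$ and
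$$q_0=\rho\cdot e^a,\qquad p_0=\rho'\cdot e^{a'},\qquad z_0=e^{a''}.$$

The $(1,n)$ blocks of these matrices lie on a hyperbolic circle of radius $r=(a_1-a_n)/2\ge1/2$, at angles $\pi/4,-\pi/4,0$. Let $2t$ be the distance between the first two blocks. Their midpoint lies on the radius towards the third, at a distance $h$ from the centre, where
$$\sinh t=\sinh r/\sqrt2,\qquad\tanh h=\tanh r/\sqrt2 .$$
So $h<1$ and $t\ge cr$. The function $t-(r-h)$ is positive by the strict triangle inequality, and tends to $\log(1+1/\sqrt2)$ as $r\to\infty$. It is therefore at least $c$.

For $1<i<n$, the number $a''_i$ lies between $a_i$ and $a'_{n+1-i}$. Indeed it equals $a_i$ unless $i=k+1$ is free, and then $a_{k+1}\ge a''_{k+1}\ge a''_{n-k}=a'_{n-k}$. Summing over the blocks,
$$\tfrac14d(p_0,q_0)^2-d(z_0,p_0\#q_0)^2\ge2\big(t^2-(r-h)^2\big)\ge cr .$$
Since $d(p_0,q_0)\le Cr$, we obtain
$$\phi(z_0;p_0,q_0)\le-c,\qquad M_0:=p_0\#q_0=e^{s+h(e_1-e_n)}.\tag{D.2}$$

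*Perturbation.* Conjugating by $e^{x/2}$ shows that, for small $\delta$ and every $x\in\mathbb R^n$,
$$|(g-I)_{ij}|\le\delta e^{(x_i-x_j)/2}\ \text{ for all }i,j\quad\Longrightarrow\quad d(g\cdot e^x,e^x)\le C\delta.\tag{D.3}$$
This applies in particular when $x\in\Delta$ and $g=I+O(\delta)$ is upper triangular.

For each $j$, the first $j$ columns of $\rho$ and the first $n-j$ columns of $\rho'$ form a basis. The two column flags are thus opposite, and the Lie algebras of their stabilizers span all matrices. Hence the map
$$(g,T,T')\mapsto(g\rho T,\ g\rho'T'),$$
with $T,T'$ upper triangular, is a submersion at $(I,I,I)$. Every pair $(O,O')$ within $\delta$ of $(\rho,\rho')$ therefore has this form, with $g,T,T'=I+O(\delta)$. These pairs form $\Omega$.

Fix such a pair. Consider the lower triangular matrices $L$ with unit diagonal and
$$|L_{ji}|\le\delta e^{-(s_i-s_j)_+/2}\qquad(i<j).$$
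They fill a box of volume $(2\delta)^{n(n-1)/2}e^{-F(a,a')}$. Gram–Schmidt orthogonalization gives an orthogonal matrix $O''=gLT''$, with $T''=I+O(\delta)$ upper triangular. At $g=L=I$, the map $L\mapsto O''$ has the invertible differential $Y\mapsto Y-Y^T$. For small $\delta$ it is thus injective with Jacobian bounded below, uniformly in $g$. The resulting matrices $O''$ have Haar measure at least $c(\delta)e^{-F(a,a')}$.

By (D.3), the three matrices in (D.1) are within $C\delta$ of $gL\cdot z_0$, $g\cdot p_0$ and $g\cdot q_0$ respectively. By (D.2) and (D.3), $d(L\cdot M_0,M_0)\le C\delta$. So the value of $\phi$ in (D.1) is at most
$$\phi(L\cdot z_0;p_0,q_0)+C\delta\le\phi(z_0;p_0,q_0)+C\delta .$$
Fixing $\delta$ small proves the Claim.

**Step 3 [The maximum of $F$].** Let $v_j\in\Delta$ have its first $j$ coordinates equal to $\ell$ and the others zero. The pairs $a\preceq a'$ form a simplex. Its vertices are $(v_j,v_j)$ for $0\le j\le n$, together with $(v_k,v_{k+1})$ if there is a free index. The function $F$ is convex and piecewise linear, and
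$$F(v_j,v_j)=F(v_{n-j},v_{n-j})=\tfrac\ell4\,j(n-2j)\quad(j\le n/2),\qquad F(v_k,v_{k+1})=\tfrac\ell4\,k(n-2k-1).$$
Its maximum is therefore $\gamma_n\ell$.

Let $\Gamma$ be the segment $[v_k,v_{k+1}]$ if there is a free index, and $\{v_k\}$ otherwise. Let $\Gamma^*$ be the same set with each $v_j$ replaced by $v_{n-j}$. At the midpoint $a$ of a vertex of $\Gamma$ and a vertex of $\Gamma^*$, the value $F(a,a)$ is $0$, or possibly $k\ell/2$ when $n=4k+2$. In the latter case $\gamma_n=k(k+1)/2$, so both values are below the maximum.

A convex function that attains its maximum in the relative interior of a face is constant on that face. Hence every maximizer has $a=a'\in\Gamma\cup\Gamma^*$. It follows that
$$F(a,a')\le\gamma_n\ell-c\operatorname{dist}(a,\Gamma\cup\Gamma^*)\qquad(a\preceq a').\tag{D.4}$$
To see this, rescale to $\ell=1$ and triangulate so that $F$ is affine on each piece. On a piece, $\gamma_n-F$ is at least a constant times the total barycentric weight of the vertices that are not maximizers. A multiple of that weight bounds the distance to the set of maximizers.

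**Step 4 [Choice of a cell of spectra].** A law $P\in\mathcal R_{n,\kappa}$ is the law of $O\cdot e^a$, with $O$ Haar distributed and independent of the random vector $a\in\Delta$. The isometry $A\mapsto\kappa A^{-1}$ exchanges $\Gamma$ and $\Gamma^*$. By Property 1(i), at the price of a factor $16$ we may assume that $a$ is always at least as close to $\Gamma$ as to $\Gamma^*$.

Round each coordinate of $a$ down to a multiple of $c_0/(3\sqrt n)$. This keeps $a$ in $\Delta$ and moves the matrix by at most $c_0/3$. Group the spectra into cells according to their rounded coordinates at the indices that are not free.

Let $\tau$ denote the distance from a cell to $\Gamma$. The coordinates that are not free are constant on $\Gamma$, so the sum of $(1+\tau)^{-n-1}$ over all cells is at most $C$. Some cell therefore has mass at least $c(1+\tau)^{-n-1}$. Let $P'$ be the law conditioned on this cell. We claim that
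$$D(P')\ge c\,\kappa^{-\gamma_n}e^{c\tau}.\tag{D.5}$$

The rounded value of $a_1-a_n$ is constant on the cell. If it is below $1$, then $P'$ is carried by a ball of radius $C$. By homogeneity and Property 1(iii)–(iv), $D(P')\ge c$. This gives (D.5), since (D.4) and $F\ge0$ imply $c\tau\le\gamma_n\ell$.

Otherwise draw $p,q,z$ independently from $P'$, with rounded spectra $a',a,a''$. With probability at least $1/8$ over $(a,a')$, we have both $a\preceq a'$ and $\Pr(a''\preceq a\mid a)\ge1/2$. This is trivial if no index is free. If one is, it suffices that the free coordinates of $a$ and $a'$ be at least the median and in the right order.

On this event, and when the frames lie in $\Omega$, (D.1) and (D.4) give $P'(B_{pq})\ge c\kappa^{-\gamma_n}e^{c\tau}$. Here the margin $c_0$ absorbs the three rounding errors. Property 1(ii) proves (D.5).

Finally, Property 1(i) gives
$$D(P)\ge c(1+\tau)^{-4n-4}e^{c\tau}\kappa^{-\gamma_n}\ge c\kappa^{-\gamma_n},$$
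and Property 2 gives the upper bound on $N(\mathcal R_{n,\kappa},\varepsilon)$.

**Step 5 [Arbitrary laws].** On the matrices with spectrum in $[1,\kappa]$ we have $d(A,A')\le\|A-A'\|_{HS}$. This set therefore splits into $K\le C\kappa^{n(n+1)/2}$ pieces $A_j$ of diameter at most $1$. Property 1 and homogeneity give $D(P)\ge c\sum_jP(A_j)^4\ge cK^{-3}$. Apply Property 2. ∎

### (E) Proof of Property 5

Use the upper half-plane, with distance $\delta$. Put $L=100m^2$ and, for $1\le j\le m$,
$$L_j=L+20mj,\qquad t_j=4^{-j},\qquad u_j=\frac{t_j^2}{2L},\qquad w_j=e^{L_j/2}+\mathrm i\,e^{u_j}.$$
Also put $t_0=0$, $u_0=1$ and $w_0=\mathrm i\,e$. Let $z_j=(w_j,t_j)$. The half-plane distance formula gives
$$\delta_{ij}:=\delta(w_i,w_j)=L_j-u_i-u_j+O(e^{-10m})\qquad(0\le i<j\le m).\tag{E.1}$$

For any three indices $x,p,q$, the triangle inequality gives $\delta(w_x,w_p\#w_q)\ge|\delta_{xq}-\delta_{pq}/2|$. Hence $z_x\notin B_{z_pz_q}$ as soon as
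$$\delta_{xq}(\delta_{xq}-\delta_{pq})+(t_x-t_p)(t_x-t_q)>0.\tag{E.2}$$

Let $1\le i<j<l\le m$. By (E.1), uniformly as $m\to\infty$,
$$\delta_{jl}-\delta_{il}=(1+o(1))\frac{t_i^2-t_j^2}{2L}.$$
We have $L\le L_l\le1.2L$ and $t_j\le t_i/4$. So, for large $m$, the product of this difference with either $\delta_{il}$ or $\delta_{jl}$ lies between $0.4\,t_i(t_i-t_j)$ and $0.8\,t_i(t_i-t_j)$. Now (E.2) holds in each of the three cases:

- for $(x,p,q)=(j,i,l)$, because $t_j-t_l<t_i/4$;
- for $(x,p,q)=(i,j,l)$, because $t_i-t_l\ge15t_i/16$;
- for $(x,p,q)=(l,i,j)$, because both terms are positive.

Thus $\{z_1,\dots,z_m\}$ is acute.

For distinct $i,j\ge1$, the hyperbolic median formula reads
$$\cosh\delta(w_0,w_i\#w_j)=\frac{\cosh\delta_{0i}+\cosh\delta_{0j}}{2\cosh(\delta_{ij}/2)}.$$
With (E.1) it gives $\delta(w_0,w_i\#w_j)=\delta_{ij}/2-1+o(1)$, so $\phi(z_0;z_i,z_j)=-1+o(1)$. Also $d(z_i,z_j)>d(z_0,z_j)$ by (E.1), so $z_i\notin B_{z_0z_j}$.

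All these inequalities are strict. Let $P_1$ be uniform on a very small ball about $z_0$, and let $P_0$ be the average of the uniform laws on very small balls about $z_1,\dots,z_m$. Then
$$P_0(B_{pq})\le\frac2m\ \text{ for all }p,q\in\operatorname{supp}(P_0+P_1),\qquad\mathbb E_{p,q\sim P_0}P_1(B_{pq})\ge1-\frac1m.\tag{E.3}$$
In $\mathbb P_2$, the ball of radius $\frac12\log\kappa$ about $\sqrt\kappa I$ consists of matrices with spectrum in $[1,\kappa]$. It contains a copy of the configuration with $m\ge c\sqrt{\log\kappa}$. Property 3 completes the proof. ∎

### (F) Proof of Theorem 2(b)

A nonflat symmetric Hadamard manifold of rank at least two contains a totally geodesic copy of $\mathbb H^2\times\mathbb R$, up to scale. In the usual notation [16], take a restricted root $\alpha$, a root vector $X_\alpha$, and a nonzero vector of the maximal flat in $\ker\alpha$. This last vector, $H_\alpha$ and $X_\alpha-\theta X_\alpha$ span a Lie triple system of the required kind.

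Distances and midpoints in this submanifold agree with those of $\mathcal M$. So Property 5 gives arbitrarily large acute sets. Using small balls of $\mathcal M$, it also gives laws with compactly supported densities that satisfy (E.3).

Let $m=T^2$. In the construction of (B), take $a=w=1/T$ and $A_2=\emptyset$, and let $A_1$ be one of the $T$ intervals, chosen uniformly. By (E.3), $D\le w+2/m$ and $J\ge(1-w)^2(1-3/m)^2$. Hence the index (B.1) tends to $1$ as $T\to\infty$.

The code $g_0(x_3)$ has index $0$. A procedure with $N$ runs receives the same answers from the two codes, except with probability at most $N/T$. The sum of its two mean errors is therefore at least $1-o(1)$, so its worst-case error is at least $1/2$. The constant $1/2$ attains this value. ∎

### (G) Proof of Theorem 2(a)

It suffices to bound the size of acute sets. Property 1(iii) then bounds $D$ from below, and integrating Property 2 gives the rate. The flat case is Property 1(iv).

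A nonflat space of rank one is two-point homogeneous [16]. After scaling, it has curvature at most $-1$ and the following horospherical description; see [17], whose coordinates we rescale. Points are triples $x=(X,Y,a)\in\mathfrak v\times\mathfrak z\times(0,\infty)$, with $\mathfrak v,\mathfrak z$ Euclidean spaces, and
$$\cosh d(x,x')=\frac{|G(x,x')|}{\sqrt{aa'}},\qquad G(x,x')=\Big(\frac{a+a'+|X-X'|^2}2,\ Y-Y'+[X,X']\Big).\tag{G.1}$$
The bracket $\mathfrak v\times\mathfrak v\to\mathfrak z$ is bilinear and skew. For real hyperbolic space, $\mathfrak z=0$. By (G.1), the matrices $(\sinh^2d(x_i,x_j))$ have rank bounded in terms of $\mathcal M$.

We combine this with Ramsey's theorem, a device familiar from the study of equiangular lines [18].

**(R)** *A symmetric matrix of rank at most $r$, with unit diagonal and other entries in $[-2,15/16]$, has order bounded in terms of $r$.*

Indeed, a large such matrix has a principal submatrix of order $r+2$ whose off-diagonal entries are all very close to one number $\mu\le15/16$. That submatrix has $r+1$ eigenvalues close to $1-\mu\ge1/16$, which is impossible.

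Suppose now that there are arbitrarily large acute sets.

**Step 1 [Separated scales].** Comparison with the hyperbolic median formula shows that $z\notin B_{pq}$ implies
$$\cosh d(z,p)+\cosh d(z,q)>1+\cosh d(p,q).$$
So $\varrho=\cosh d-1$ is a metric on every acute set.

Consider a finite acute set of $\varrho$-diameter $\Lambda>0$. On a $\Lambda/4$-separated subset, the matrix with entries $1-\sinh^2d/(\Lambda(\Lambda+2))$ has unit diagonal and other entries in $[0,15/16]$. By (R), this subset has bounded size. Hence a fixed fraction of the points lies in a set of at most half the diameter.

Fix a large $T$. By homogeneity and Property 1(iv), there are arbitrarily large acute sets with all $\varrho$-distances at least $T$. Repeated halving gives an arbitrarily long nested chain of subsets, each with at least two points. Take $o$ in the last subset and, in each subset, a point at least half its diameter away from $o$.

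After thinning and reordering, we obtain arbitrarily long acute sequences $o,x_1,x_2,\dots$ such that $K_i=\cosh d(o,x_i)$ and $K_{ij}=\cosh d(x_i,x_j)$ satisfy
$$K_1\ge T,\qquad K_{i+1}\ge TK_i,\qquad|K_{ij}-K_i|\le K_j\quad(j<i).\tag{G.2}$$
Below, $o(1)$ refers to $T\to\infty$.

**Step 2 [Alignment].** Let $S_i,S_{ij}$ be the corresponding hyperbolic sines. The symmetric matrix with entries
$$\frac{S_i^2+S_j^2-S_{ij}^2}{2S_iS_j}$$
has bounded rank and unit diagonal. For $j<i$ its entry is $(K_i-K_{ij})/K_j+o(1)$, which is at least $-2$. By (R) and Ramsey's theorem, there is a subsequence of length $\dim\mathfrak v+2$ on which all these entries exceed $15/16$. On this subsequence,
$$K_j/2\le K_i-K_{ij}\le K_j\qquad(j<i).\tag{G.3}$$

**Step 3 [Coordinates].** By an isometry, put $o=(0,0,1)$ and place the last point at $(0,0,A^2)$ with $A>1$. Its value of $K$ is $(1+o(1))A/2$. For any other point $x_j=(X_j,Y_j,a_j)$, set $Q_j=(1+a_j+|X_j|^2)/2$, so that $a_jK_j^2=Q_j^2+|Y_j|^2$. For $y_\tau=(0,0,\tau)$, formula (G.1) gives
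$$\cosh^2d(x_j,y_\tau)-\cosh^2d(o,y_\tau)=-\frac{(\tau-1)^2}{4\tau}\Big(1-\frac1{a_j}\Big)+\frac{\tau-1}\tau\,\frac{Q_j}{a_j}+\frac{K_j^2}\tau-1 .$$

First take $\tau=A^2$. By (G.3), the left side lies between $-(1+o(1))AK_j$ and $-(\frac12-o(1))AK_j$. Thus $a_j>1$, whence $Q_j/a_j\le K_j$, and
$$(2-o(1))\frac{K_j}A\le1-\frac1{a_j}\le(4+o(1))\frac{K_j}A .$$

Next take $\tau=A$. Then $y_\tau$ is the midpoint of $o$ and the last point, so the left side is positive by acuteness. This forces $Q_j\ge(\frac12-o(1))K_j$. Altogether,
$$a_j=1+O(K_j/A),\qquad Q_j\ge(\tfrac12-o(1))K_j,\qquad|X_j|^2\asymp K_j,\qquad|Y_j|=O(K_j).\tag{G.4}$$

**Step 4 [A triangular matrix].** Consider the $\dim\mathfrak v+1$ points other than the last. Put $u_i=X_i/|X_i|$ and $\zeta_i=G(x_i,o)/|G(x_i,o)|$. Define linear forms on $\mathfrak v$ by
$$\psi_i(u)=\big\langle\zeta_i,\ (-\langle u_i,u\rangle,\,[u_i,u])\big\rangle .$$
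They are uniformly bounded, and $\psi_i(u_i)=-Q_i/(\sqrt{a_i}K_i)\le-\frac12+o(1)$.

For $j<i$, (G.1) and (G.4) give
$$G(x_i,x_j)-G(x_i,o)=(-\langle X_i,X_j\rangle,\,[X_i,X_j])+O(K_j).$$
This vector has norm $O(\sqrt{K_iK_j})$, while $|G(x_i,o)|\asymp K_i$. Expanding the Euclidean norm,
$$|G(x_i,x_j)|-|G(x_i,o)|=|X_i||X_j|\,\psi_i(u_j)+O(K_j).$$
The left side equals $\sqrt{a_i}(\sqrt{a_j}K_{ij}-K_i)$, which is $O(K_j)$ by (G.2) and (G.4). Hence $\psi_i(u_j)=O(\sqrt{K_j/K_i})=o(1)$.

The matrix $(\psi_i(u_j))$ has bounded entries, a diagonal bounded away from zero, and entries tending to zero below the diagonal. It is therefore invertible for large $T$. But it has order $\dim\mathfrak v+1$ and rank at most $\dim\mathfrak v$, a contradiction. ∎
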